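# Smoothed Complexity of Feature-Weighted $k$-means: An Exponential Separation between Lasso Weights and Their Peers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-weighted $k$-means algorithms are valued for their speed, but their convergence proofs give no useful bound on the time needed to reach a stable partition. We study this time for arbitrary data in $[0,1]^p$ perturbed by Gaussian noise of standard deviation $\sigma$. With high probability, the Lasso Weighted $k$-means ($LW$-$k$-means) algorithm of Chakraborty and Das stops within $(np/\sigma)^{O(\min\{k,\log n\})}$ iterations, for all initializations and all penalties at once. The bound is polynomial for every $k$ if the weights are slightly truncated, and also for the Weighted $k$-means algorithm of Huang et al. In the same model, entropy-weighted $k$-means and sparse $k$-means with a Lloyd inner loop can need $2^{n^{\Omega(1)}}$ iterations. So can Lloyd's algorithm with fixed unequal weights, although its smoothed complexity with equal weights is polynomial. The upper bounds follow from one geometric theorem, valid for all weights: a reassignment that moves a point and empties no cluster noticeably reduces the within-cluster dispersion of some selected feature.

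## I. Introduction

Clustering with $k$-means gives every feature the same influence, which is a poor choice when most features are noise. A common remedy is to learn feature weights together with the clusters. Weighted $k$-means ($WK$-means) [2] weights a feature by a negative power of its within-cluster dispersion. Entropy weighting [4], [5] uses an exponential function. Sparse $k$-means [3] and $LW$-$k$-means [1] use soft thresholding, so that some weights vanish.

All these methods alternate between weights, centroids and assignments. Chakraborty and Das [1] present short running times as a main advantage of their method. They prove that its objective values converge, and they leave open whether its output is locally optimal. Convergence of the objective does not say when the partition stops changing, and there are exponentially many partitions. This paper bounds that time, and shows that it depends sharply on how the weights are learned.

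### A. Relation to Prior Works

Lloyd's algorithm can take exponentially many iterations [6], [7]. Its practical speed is usually explained by smoothed analysis [8], in which an adversarial input is slightly perturbed at random. After superpolynomial bounds in [9], [10], Arthur, Manthey and Röglin [11] proved a polynomial bound for every initialization. Weaker bounds are known for Bregman divergences [12] and for the Hartigan–Wong method [13]; see also the survey [14]. In these results the distance is fixed in advance.

Theory for feature weighting has dealt with consistency of global optimizers [1], [15] and with properties of the objective and the weights [16]. We know of no earlier smoothed analysis with learned feature weights. Two difficulties arise. The weights depend on the whole partition, so they cannot be treated as independent of the noise. They can also differ by arbitrarily many orders of magnitude.

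From [11] we take transition graphs, the union bound over "blueprints", and approximate centroids. Lemma IV.1(b) is a weighted variant of their centroid separation lemma. Our pigeonhole argument over scales is similar in spirit to one in [17]. The lower bound uses two classical ideas: slow symmetric threshold networks with geometrically decreasing couplings [18], [19], and the second moment method for random subset sums [20]. We prove all the versions that we need.

**Table I.** Smoothed number of iterations from the worst initialization, with $N=np/\sigma$ and fixed exponent $\beta\ge2$.

| Algorithm | Weights updated | Iterations | Source |
|---|---|---|---|
| $k$-means | never (equal) | $N^{O(1)}$ | [11] |
| $WK$-means | every pass | $N^{O(1)}$ | Theorem IV.2 |
| $LW$-$k$-means | every pass | $N^{O(\min\{k,\log n\})}$ | Theorem IV.2 |
| Truncated $LW$-$k$-means | every pass | $N^{O(1)}$ | Theorem IV.2 |
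| $k$-means | never (unequal) | at least $2^{n^{\Omega(1)}}$ | Theorem V.1 |
| Entropy weighting | every pass | at least $2^{n^{\Omega(1)}}$ | Theorem V.1 |
| Sparse $k$-means | after an inner loop | at least $2^{n^{\Omega(1)}}$ | Theorem V.1 |
| Lasso weights | after an inner loop | at least $2^{n^{\Omega(1)}}$ | Theorem V.1 |

### B. Summary of Our Contributions

Theorem IV.1 is a progress guarantee that holds for all partitions and all weight vectors at once. Theorem IV.2 derives the upper bounds of Table I from it. Theorem IV.3 shows that an output with a nonzero weight is almost surely a local minimum.

Theorem V.1 gives the lower bounds. It shows that two properties of the algorithm in [1] both matter: small weights react steeply to the dispersions, and the weights are updated in every pass. Giving up either property can make the running time exponential in a power of $n$.

We do not obtain a polynomial bound for untruncated $LW$-$k$-means with growing $k$, and our exponents are large. The upper bounds hold with high probability rather than in expectation. Both upper and lower bounds concern the worst initial partition, chosen after the noise. The slow instances use many singleton clusters and do not show that random initializations are slow.

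### C. A Motivating Example

Take the six points $(\pm1,0),(\pm1,3),(\pm1,4)$ and the weights $(1,\eta)$, with $\eta$ tiny. Put the first four points in one cluster and the last two in another. One iteration moves the points $(\pm1,3)$. The dispersion of the first feature stays at $6$, while that of the second falls from $9$ to $1$. The weighted cost falls by only $8\eta$.

Noise does not exclude such steps. Among the exponentially many subsets of a noisy cloud, some have almost exactly the noiseless mean.

What happens next depends on the weight rule. An exponential rule multiplies $\eta$ by a bounded factor, so it stays tiny. Under the lasso rule, the second dispersion now lies at least $8$ below the selection threshold, however small $\eta$ was. The next weight update therefore makes substantial progress. We will show that every iteration has a feature that behaves in this way.

## II. Background

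### A. Some Preliminary Concepts

**Definition II.1.** A *$\sigma$-perturbed dataset* consists of points $x_i=\bar x_i+\sigma\xi_i$, $1\le i\le n$. Here $\bar x_i\in[0,1]^p$ are arbitrary, $0<\sigma\le1$, and the $\xi_i$ are independent standard Gaussian vectors.

We use two facts about a Gaussian vector $x$ with covariance $s^2I$ and any mean.

- **(G1)** It lies in a given slab of width $t$ with probability at most $t/s$.
- **(G2)** If a symmetric matrix $Q$ has an entry of absolute value at least $1/n$, then $\Pr(|x'Qx|\le t)=O(\sqrt{nt}/s)$.

For (G2), take an eigenvector whose eigenvalue has absolute value at least $1/n$. The event meets each line parallel to it in a set of length $O(\sqrt{nt})$.

### B. The Setup and Notations

Let $2\le k<n$, and let $N$ be any number with $N\ge np/\sigma$. We write $a\lesssim b$ if $a\le N^cb$ for an absolute constant $c$. For a partition $\Pi$ with clusters $C_j$ and centroids $z_j$, the *dispersion* of feature $l$ is
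$$D_l(\Pi)=\sum_j\sum_{i\in C_j}(x_{il}-z_{jl})^2 .$$
For $\omega\in\mathbb R_+^p$, put $\|x\|_\omega^2=\sum_l\omega_lx_l^2$. Let $\Lambda(\omega)$ be the ratio of the largest weight to the smallest nonzero weight. The symbol $\odot$ denotes the coordinatewise product.

**Definition II.2.** In a *step* from $\Pi$ with weights $\omega$, each point whose own centroid is not a nearest one in $\|\cdot\|_\omega$ moves to a nearest one. Empty clusters are then discarded, as in [11], and the centroids are recomputed. A step is *moving* if some point moves.

Primes on $D_l$, $C_j$ and $z_j$ denote values after the step. Every step satisfies $\sum_l\omega_l(D_l-D_l')\ge0$.

### C. The Algorithms

Write $\lambda_p=\lambda/p^2$. For $\alpha>0$, $\lambda\ge0$ and $\beta\ge2$, $LW$-$k$-means [1] minimizes
$$P(\mathcal U,\mathcal Z,\mathcal W)=\frac1n\sum_{i,j,l}(w_l^\beta+\lambda_pw_l)\,u_{ij}(x_{il}-z_{jl})^2-\alpha\sum_lw_l$$
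alternately over centroids $\mathcal Z$, nonnegative weights $\mathcal W$ and assignments $\mathcal U$. Each pass is a step with $\omega_l=g(D_l)$, where
$$g(t)=w(t)^\beta+\lambda_pw(t),\qquad w(t)=\Big[\frac1\beta\Big(\frac{n\alpha}{t}-\lambda_p\Big)_+\Big]^{1/(\beta-1)}.\tag{1}$$
We run it until no point moves. Multiplying $\omega$ by a constant does not affect a step, so $\lambda=0$ gives the partitions of $WK$-means.

*Entropy weighting* uses $\omega_l\propto e^{-D_l/\gamma}$ in every step. We take weights common to all clusters, as in [5].

*Sparse $k$-means* [3] chooses $\omega\ge0$ to maximize $\sum_l\omega_l(T_l-D_l)$ subject to $\|\omega\|_2\le1$ and $\|\omega\|_1\le s$. Here $T_l$ is the total sum of squares of feature $l$ about its mean. It then runs $k$-means with these weights, and repeats. We consider the implementation whose inner loop is Lloyd's algorithm started at the current partition.

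## III. The $LW$-$k$-means Objective as a Potential

Consider any rule $\omega_l=g_l(D_l)$, where the $g_l\ge0$ are nonincreasing on an interval $[t_0,t_1]\subset(0,\infty)$ that contains all dispersions. Put $g_{\max}=\max_lg_l(t_0)$.

**Definition III.1.** The rule is *$\kappa$-steep* if $g_l(s)-g_l(t)\ge\kappa g_{\max}(t-s)$ whenever $t_0\le s<t\le t_1$ and $g_l(t)>0$.

**Lemma III.1.** The rule (1) is $\kappa$-steep with $\kappa=t_0^2/(\beta t_1^3)$, for all $\alpha$ and $\lambda$.

*Proof.* Where $w>0$, we have $\beta w^{\beta-1}+\lambda_p=n\alpha/t$. Assume $w_0=w(t_0)>0$, since otherwise there is nothing to prove. Then $g(t_0)\le n\alpha w_0/t_0$ and $w^{2-\beta}\ge w_0^{2-\beta}\ge\beta t_0w_0/(n\alpha)$. Hence
$$-g'(t)=\frac{(n\alpha)^2w^{2-\beta}}{\beta(\beta-1)t^3}\ge\frac{n\alpha t_0w_0}{\beta t_1^3}\ge\kappa g(t_0).\qquad\blacksquare$$

**Lemma III.2.** In a run of a $\kappa$-steep rule, at most $2pt_1/(\kappa\epsilon^2)$ steps have a feature with $\omega_l>0$ and $D_l-D_l'>\epsilon$.

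*Proof.* Let $\Psi=\sum_l\int_{D_l}^{t_1}g_l(t)\,dt$, which lies in $[0,pt_1g_{\max}]$. A step changes it by
$$\sum_l\omega_l(D_l-D_l')+\sum_l\int_{D_l'}^{D_l}\big(g_l(t)-g_l(D_l)\big)\,dt .$$
The first sum is nonnegative, and so is each oriented integral. For a feature as in the statement, the integral is at least $\kappa g_{\max}\epsilon^2/2$. $\blacksquare$

For the rule (1), $\Psi$ equals $-n\min_{\mathcal Z,\mathcal W}P$ up to an additive constant.

## IV. Convergence of the $LW$-$k$-means Algorithm

### A. The One-Step Theorem

**Lemma IV.1.** With probability at least $1-1/(2N)$, a $\sigma$-perturbed dataset has both of the following properties.

(a) $|x_{il}|\le N^2$ and $|x_{il}-x_{i'l}|\ge N^{-5}$ for all $i\ne i'$ and all $l$.

(b) Let $A,B$ be disjoint nonempty sets of points, with means $m_A,m_B$. If $\|v\|_\infty=1$ and $\min_{x\in A}\langle v,x\rangle\ge\max_{x\in B}\langle v,x\rangle$, then $\sum_l|v_l|\,|m_{Al}-m_{Bl}|\gtrsim1$.

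*Proof.* See Appendix A. $\blacksquare$

**Theorem IV.1.** There is an absolute constant $C$ such that, with probability at least $1-1/N$, the conclusions of Lemma IV.1 hold together with the following. For every $k$, every partition into at most $k$ clusters and every $\omega\in\mathbb R^p_+$, a moving step that empties no cluster has a feature $l$ with
$$\omega_l>0\quad\text{and}\quad D_l-D_l'>N^{-Ch},$$
where $h=\min\{k,\ \log_2n,\ 1+\log_N\Lambda(\omega)\}$.

*Proof.* We work on the event of Lemma IV.1. Put
$$\rho=N^{-C_1},\qquad\delta_0=\rho^{200h},\qquad\epsilon=\delta_0^8 .$$
The large absolute constant $C_1$ is chosen last, and no constant hidden in $\lesssim$ or $O(\cdot)$ depends on it.

Call a step *bad* if it is moving, empties no cluster, and has $D_l-D_l'\le\epsilon$ whenever $\omega_l>0$. Steps 1–4 describe a bad step, ignoring features of weight zero. Steps 5 and 6 show that this description is unlikely to be met.

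Form a directed multigraph on the clusters. It has an edge $e$ from $e^-$ to $e^+$ for each point $x_e$ that moves from $e^-$ to $e^+$. Put $\nu_e=\omega\odot(z_{e^+}-z_{e^-})$, and call $|e|=\|\nu_e\|_\infty$ the *length* of $e$. The gain of the point is
$$\mu_e=\|x_e-z_{e^-}\|_\omega^2-\|x_e-z_{e^+}\|_\omega^2=\langle\nu_e,\,2x_e-z_{e^+}-z_{e^-}\rangle>0 .$$
Scale $\omega$ so that $\max_e|e|=1$. Then $\max_l\omega_l\gtrsim1$, and $|\nu_{el}|\lesssim\bar\omega_l:=\min\{\omega_l,1\}$.

Let $b_j$ be the in-degree of $j$ minus its out-degree. Let $Y_j$ be the sum of the entering points minus the sum of the leaving points. Then
$$r_j:=Y_j-b_jz_j=|C_j'|\,(z_j'-z_j).$$
The decrease in dispersion splits as $D_l-D_l'=A_l+M_l$. Here $M_l=\sum_jr_{jl}^2/|C_j'|$ comes from recomputing the centroids, and
$$A_l=\sum_e\big[(x_{el}-z_{e^-l})^2-(x_{el}-z_{e^+l})^2\big]=\sum_j\big(2z_{jl}r_{jl}+b_jz_{jl}^2\big).\tag{2}$$

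**Step 1.** *For all $e,j,l$, we have $\mu_e\lesssim\delta_0^2$ and $|A_l|,|r_{jl}|\lesssim\delta_0^2/\bar\omega_l$.*

**Proof of Step 1.** Let $s_l=\max_e|z_{e^+l}-z_{e^-l}|$, so that $\omega_ls_l\le1$. Translating all points and centroids of a connected component changes neither $A_l$ nor $r_j$. We may therefore evaluate (2) with $|z_{jl}|\le ks_l$ for every $j$, which gives
$$|A_l|\lesssim s_l\big(\sqrt{M_l}+s_l\big).$$
Since $M_l\le\epsilon+|A_l|$, it follows that $\sqrt{M_l}\lesssim\sqrt\epsilon+s_l$.

If $s_l\le\sqrt\epsilon$, this yields $A_l\lesssim\sqrt\epsilon\,s_l$. If $s_l>\sqrt\epsilon$, the same bound follows from $A_l\le\epsilon$. Thus $\omega_lA_l\lesssim\sqrt\epsilon$ for all $l$.

Now $\sum_l\omega_lA_l=\sum_e\mu_e$, and each $\mu_e$ is positive. Hence $\mu_e\lesssim\sqrt\epsilon$ and $\omega_l|A_l|\lesssim\sqrt\epsilon$. Finally, $r_{jl}^2\le nM_l\lesssim\sqrt\epsilon/\bar\omega_l$. The claim follows because $\sqrt\epsilon=\delta_0^4$.

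**Step 2.** *If $|e|\ge\delta_0$, then $\|z_{e^+}-z_{e^-}\|_\omega^2\gtrsim|e|$ and $|e|\gtrsim1/\Lambda(\omega)$.*

**Proof of Step 2.** A hyperplane with normal $v=\nu_e/|e|$ separates the new clusters $e^+$ and $e^-$. So Lemma IV.1(b) applies to their new centroids. Since $|v_l|\lesssim\bar\omega_l/\delta_0$, Step 1 gives $|v_l|\,|z'_{jl}-z_{jl}|\lesssim\delta_0\le\rho$. For large $C_1$ we can thus pass to the old centroids:
$$\frac{\|z_{e^+}-z_{e^-}\|_\omega^2}{|e|}=\sum_l|v_l|\,|z_{e^+l}-z_{e^-l}|\gtrsim1 .$$
In particular, $|z_{e^+l}-z_{e^-l}|\gtrsim1$ for some $l$. For this feature, $|e|\gtrsim\omega_l\gtrsim1/\Lambda(\omega)$.

Very short edges give no usable constraint, so we remove them. Given $\delta$, let $G$ be the multigraph obtained by contracting all edges of length at most $\delta$, and then deleting loops and isolated vertices. Clusters $j,j'$ that are merged satisfy
$$|z_{jl}-z_{j'l}|\le k\delta/\omega_l\quad\text{for all }l.\tag{3}$$
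Call $e$ *long* if $|e|>\delta/\rho^2$. By (3), every long edge survives in $G$.

**Step 3.** *There is an integer $2\le i\le100h$ such that, for $\delta=\rho^{2i}$, at least 99% of the edges of $G$ are long.*

**Proof of Step 3.** We treat the three terms in $h$ in turn.

If the claim fails at $i$, then $G$ has an edge that is not long. Contraction at $\rho^{2i-2}$ then merges strictly more clusters than contraction at $\rho^{2i}$. This happens for at most $k-1$ values of $i$.

Next, let $m_i$ count the edges longer than $\rho^{2i}$, so that $1\le m_1\le m_i\le n$. Failure at $i$ implies $m_i>m_{i-1}/0.99$. So there are at most $69\log_2n$ failures.

Finally, an edge of $G$ that is not long has $\delta_0\le|e|\le\rho^{2i-2}$. By Step 2, this forces $2i-3\le\log_N\Lambda(\omega)$. This proves the claim.

Fix this $\delta$, and note that $\delta_0\le\delta\le\rho^4$. Let $m\ge1$ be the number of edges of $G$. For a merged group $J$ of clusters, put $b_J=\sum_{j\in J}b_j$ and $Y_J=\sum_{j\in J}Y_j$. Internal edges cancel in these sums, so only edges of $G$ contribute. Let $z_J$ be the centroid of any one cluster in $J$. Call $J$ *balanced* if $b_J=0$. Define the *accuracy* of feature $l$ by
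$$\theta_l=\max\{\delta/\omega_l,\ \delta^2\}.$$

**Step 4.** *For every feature $l$, with $J$ ranging over the vertices of $G$,*
$$|Y_{Jl}-b_Jz_{Jl}|\lesssim\theta_l,\qquad\Big|\sum_Jb_Jz_{Jl}^2\Big|\lesssim\theta_l.\tag{4}$$
*No long edge has an endpoint of degree one. A component containing a long edge has at least three vertices, or else has only balanced vertices.*

**Proof of Step 4.** We have $\delta_0^2/\bar\omega_l\le\theta_l$. The first bound follows by summing $r_{jl}$ over $J$ and using (3). The second follows from (2), (3) and Step 1, since deleted groups have $b_J=0$.

Let $e$ be long, and note that $|\nu_{el}|\theta_l\lesssim\delta$. Suppose that its endpoint containing $e^\pm$ has degree one. Then (3) and (4) give $|x_{el}-z_{e^\pm l}|\lesssim\theta_l$. The identity
$$\mu_e=\pm\|z_{e^+}-z_{e^-}\|_\omega^2+2\langle\nu_e,x_e-z_{e^\pm}\rangle$$
now gives $\|z_{e^+}-z_{e^-}\|_\omega^2\lesssim\delta$. This contradicts Step 2, since $|e|>\delta/\rho^2$.

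If the component of $e$ consists of two unbalanced vertices, then $Y_J/b_J$ is the same for both. Hence $|z_{e^+l}-z_{e^-l}|\lesssim\theta_l$, which leads to the same contradiction. This proves the claim.

Let $S=\{l:\theta_l\le\rho\}$. This set contains the feature of largest weight. For $l\in S$, define the integer $a_l\ge1$ by $\rho^{a_l+1}<\theta_l\le\rho^{a_l}$. Call $l\in S$ *heavy* if $\omega_l\ge1/\delta$, which is equivalent to $a_l=4i$. Otherwise call it *light*.

The *blueprint* of the step records $i$, the graph $G$ with its edges labelled by point indices, the set of long edges, and $(a_l)_{l\in S}$. Let $B$ be the number of balanced vertices. Let $K^*$ be the number of vertices in components that contain a long edge. Put
$$d=\sum_{l\in S}a_l,\qquad d^*=\sum_{l\text{ heavy}}a_l,\qquad q=d(1+B)+d^*K^* .$$
There are at most $N^{O(m+d)}$ blueprints with given $m$ and $d$. The number $q$ measures how much a blueprint leaves unknown about the weights and centroids.

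**Step 5.** *A given blueprint occurs with probability at most $N^{O(q)}\rho^{q/10}$.*

**Proof of Step 5.** Let $U$ be a set of vertices that contains no whole component. Take a spanning forest with roots outside $U$, and condition on all points except those on the parent edges of $U$. In each feature, the map from these points to $(Y_{Jl})_{J\in U}$ is affine and triangular, with diagonal entries $\pm1$. So this vector has density at most $\sigma^{-|U|}$. Different features are independent.

If $B\ge1$, we can choose such a $U$ consisting of at least $B/2$ balanced vertices. By (4), $|Y_{Jl}|\lesssim\rho^{a_l}$ for $J\in U$ and $l\in S$. This has probability at most $N^{O(q)}\rho^{dB/2}$.

If $B=0$, then (4) gives $|\sum_JY_{Jl}^2/b_J|\lesssim\rho^{a_l}$ for $l\in S$. By Step 4, some vertex $J$ is joined by edges $e,f$ to two different vertices. The coefficient of $x_{el}x_{fl}$ in this quadratic form is $\pm2/b_J$. By (G2), the probability is at most $N^{O(q)}\rho^{d/2}$.

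In both cases we have the bound $N^{O(q)}\rho^{d(1+B)/4}$.

Now let $l$ be heavy, and consider a component with $K_1$ vertices that contains a long edge. Its values $z_{Jl}$ differ by at most $k/\omega_l\le k\delta$. If all its vertices are balanced, then $K_1-1$ non-root values $Y_{Jl}$ lie in a set of volume $N^{O(K_1)}\delta^{K_1-1}$. Otherwise $K_1\ge3$. Choose an unbalanced vertex $J_0$ and a different root. By (4),
$$|Y_{J_0l}|\lesssim1,\qquad|Y_{Jl}-(b_J/b_{J_0})Y_{J_0l}|\lesssim\delta .$$
So the non-root values lie in a fixed set of volume $N^{O(K_1)}\delta^{K_1-2}$.

Either way, the exponent of $\delta=\rho^{a_l/2}$ is at least $K_1/3$. Multiplying over components and heavy features gives a second bound, $N^{O(q)}\rho^{d^*K^*/6}$. The larger of the two exponents is at least $q/10$.

**Step 6.** *If $m\ge100q$, a given blueprint occurs with probability at most $N^{O(m)}\rho^{m/12-2q}$.*

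**Proof of Step 6.** For $l\in S$, put $\hat z_{Jl}=Y_{Jl}/b_J$ if $J$ is unbalanced. If $J$ is balanced, let $\hat z_{Jl}$ be $z_{Jl}$ rounded to a multiple of $\rho^{a_l+1}$. Then $|\hat z_{Jl}-z_{jl}|\lesssim\theta_l$ for all $j\in J$.

For a long edge $e$ from $J$ to $J'$, define $\hat\nu_e$ as follows.

- If $l$ is light, round $\omega_l$ to a multiple $\hat\omega_l$ of $\delta$, and put $\hat\nu_{el}=\hat\omega_l(\hat z_{J'l}-\hat z_{Jl})$.
- If $l$ is heavy, fix a root $J_1$ of the component. Each number $\omega_l(z_{Jl}-z_{J_1l})$ lies in $[-k,k]$. Round it to a multiple $\hat y_{Jl}$ of $\delta$, and put $\hat\nu_{el}=\hat y_{J'l}-\hat y_{Jl}$.
- If $l\notin S$, put $\hat\nu_{el}=0$.

Each rounded number belonging to feature $l$ has at most $N^{O(1)}\rho^{-2a_l}$ possible values. So there are at most $N^{O(q)}\rho^{-2q}$ choices in all.

For $l\in S$ we have $|\hat\nu_{el}-\nu_{el}|\lesssim\delta$. For $l\notin S$ we have $|\nu_{el}|\lesssim\omega_l<\delta/\rho$. Together with Step 1 and $|\nu_{el}|\theta_l\lesssim\delta$, this shows that every long edge satisfies
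$$\|\hat\nu_e\|_\infty\ge\frac{\delta}{2\rho^2},\qquad\big|\langle\hat\nu_e,\,2x_e-\hat z_J-\hat z_{J'}\rangle\big|\lesssim\frac\delta\rho.\tag{5}$$

Fix the rounded numbers. All $\hat\nu_e$ and $\hat z_J$ are now functions of the vectors $Y_J$. It remains to show that (5) holds for all long edges with probability at most $N^{O(m)}\rho^{m/12}$. Call a long edge a *link* if both its endpoints are unbalanced and have degree two.

*Case 1: there are at least $m/4$ links.* A link meets at most two other edges, so we can choose at least $m/12$ vertex-disjoint links. Let $f,f'$ be the other edges at the ends of a chosen link $e$. On $S$, the approximate centroids at its ends are $(x_e+x_f)/2$ and $(x_e+x_{f'})/2$. Thus $\hat\nu_e$ does not depend on any chosen link, and
$$2x_e-\hat z_J-\hat z_{J'}=x_e-(x_f+x_{f'})/2 .$$
Condition on all points other than those of the chosen links. Then (5) confines each chosen point to a fixed slab of width $\lesssim\rho$. These points are independent, so (G1) gives the bound.

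*Case 2: there are fewer than $m/4$ links.* The number of vertices of $G$ is the sum, over edges, of the reciprocals of the two endpoint degrees. Every edge contributes at most $2$. By Step 4, a long edge contributes at most $1$. It contributes at most $5/6$ unless it is a link or meets a balanced vertex of degree two. As $B\le m/100$, the number of vertices is at most
$$\frac56m+\frac16\Big(\frac m4+2B\Big)+\frac76\cdot\frac m{100}\le0.89\,m .$$
So at least $m/10$ long edges lie outside a fixed spanning forest.

Take one such edge $e$. Condition on all $Y_J$ and on all other points outside the forest. The only remaining freedom is to add a common vector, with signs, around the fundamental cycle of $e$. Hence $x_e$ is conditionally Gaussian with covariance $(\sigma^2/\ell)I$, where $\ell\le n$ is the number of edges in the cycle.

The conditioning determines the slab (5) for $e$. It also determines whether (5) holds for the other long edges outside the forest. Applying (G1) to one edge after another gives the bound. This proves the claim.

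We now finish the proof. Use Step 5 if $m<100q$, and Step 6 otherwise. In both cases a blueprint occurs with probability at most $(N^{O(1)}\rho^{1/1010})^{m+q}$. Since $q\ge d$, for large $C_1$ the probability that the event of Lemma IV.1 holds and a bad step exists is at most
$$\sum_{m,d\ge1}\big(N^{O(1)}\rho^{1/1010}\big)^{m+d}\le\frac1{2N}.$$
The theorem follows with $C=1600C_1$. $\blacksquare$

### B. The Number of Iterations

For $0<\varsigma\le1$, call a feature *$\varsigma$-marginal* if $\lambda_p<n\alpha/D_l<(1+\varsigma)\lambda_p$. Such a feature only just passes the selection threshold. *Truncated $LW$-$k$-means* gives these features weight zero.

**Theorem IV.2.** There is an absolute constant $C$ such that, with probability at least $1-1/N$, the following hold for all $k<n$, all initial partitions, and all $\alpha>0$, $\lambda\ge0$, $\beta\ge2$ and $0<\varsigma\le1$.

1. $LW$-$k$-means makes at most $\beta N^{C\min\{k,\log_2n\}}$ moving steps.
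2. At most $\beta(N/\varsigma)^C$ of these steps start with no $\varsigma$-marginal feature. Truncated $LW$-$k$-means makes at most $\beta(N/\varsigma)^C$ moving steps in total.
3. $WK$-means makes at most $\beta N^C$ moving steps.

*Proof.* Work on the event of Theorem IV.1. Some cluster always has two points. So by Lemma IV.1(a), all dispersions lie in $[t_0,t_1]=[N^{-11},N^5]$. By Lemma III.1, the rule (1) is $\kappa$-steep with $\kappa\gtrsim1/\beta$. Truncation preserves this. At most $k$ steps empty a cluster. Part 1 now follows from Theorem IV.1 and Lemma III.2.

A selected feature that is not marginal satisfies
$$\frac{\varsigma n\alpha}{2\beta t_1}\le w_l^{\beta-1}\le\frac{n\alpha}{\beta t_0}.$$
Hence the steps in part 2 have $\Lambda(\omega)\le(2t_1/\varsigma t_0)^2$. Since $N^h\le N\Lambda(\omega)$, the same two results give part 2. For $\lambda=0$ no feature is marginal, which gives part 3. $\blacksquare$

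**Remark 1.** The event in Theorem IV.1 does not involve the rule. So $\alpha$ and $\lambda$ may be chosen from the data, as in [1]. Standardizing the features is also allowed. It amounts to the rule $g_l(t)=g(t/v_l)/v_l$, with sample variances $1\lesssim v_l\lesssim1$. Applying Lemma III.1 on a larger interval gives the same bounds.

### C. Local Optimality

As for ordinary $k$-means [21], a stable partition can fail to give a local minimum only through ties.

**Theorem IV.3.** Fix $\alpha,\lambda,\beta$. Almost surely, whenever $LW$-$k$-means stops with a nonzero weight, its final $(\mathcal Z,\mathcal W)$ is a local minimizer of $\min_{\mathcal U}P(\mathcal U,\cdot,\cdot)$.

*Proof.* See Appendix B. $\blacksquare$

## V. Exponential Lower Bounds for the Peer Algorithms

We first construct a slow noiseless run in which every point stays well away from the weighted bisectors that decide its assignment. We then show that the initial partition can cancel the noise in the centroids and dispersions.

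**Lemma V.1.** There is an absolute constant $c>0$ with the following property. For each $L\ge2$ there are:

- $O(L)$ points, called *sites*, in $[0,1]^{p_0}$, where $p_0=\Theta(L)$;
- weights $\omega^\circ_l\in[2^{-O(L)},1]$;
- partitions $\Pi_0,\dots,\Pi_T$ of the sites into $L+1$ clusters, with $T\ge3^{L-1}$ and $\Pi_{t+1}\ne\Pi_t$.

If a site $y$ lies in cluster $j$ of $\Pi_{t+1}$ and $j'\ne j$, then the centroids of $\Pi_t$ satisfy
$$\|y-z_{j'}\|^2_{\omega^\circ}-\|y-z_j\|^2_{\omega^\circ}\ \ge\ c\sum_l\omega_l^\circ|z_{jl}-z_{j'l}|\ \ge\ 2^{-O(L)}.\tag{6}$$

*Proof.* See Appendix C. $\blacksquare$

**Lemma V.2.** Let $p=O(L^2)$, $u=L^5$ and $\tau=2^{-L^2}$. For large $L$, with probability at least $1-2^{-L}$, a family of $Lu^2$ independent standard Gaussian vectors in $\mathbb R^p$ contains $u$ vectors $\xi_i$ with
$$\Big|\sum_i\xi_{il}\Big|\le\tau,\qquad\Big|\sum_i\xi_{il}^2-(u-3)\Big|\le\tau\qquad\text{for all }l .$$

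*Proof.* See Appendix D. $\blacksquare$

**Theorem V.1.** Fix $0<\sigma\le1$ and $\beta\ge2$. For every large $L$ there are $n=\Theta(L^{21})$ points in $[0,1]^p$, with $p=\Theta(L^2)$, a number $k<n$, and tuning parameters, such that the following holds. With probability $1-o(1)$ over the $\sigma$-perturbation, each algorithm below has an initial partition into $k$ clusters from which it makes at least $3^{L-1}=2^{\Omega(n^{1/21})}$ moving steps:

1. Lloyd's algorithm with a fixed weight vector;
2. entropy-weighted $k$-means;
3. sparse $k$-means, beginning with a weight update;
4. the variant of $LW$-$k$-means that runs Lloyd's algorithm to convergence after each weight update.

*Proof.* Repeat each feature of Lemma V.1 $L$ times, and add $L$ *guard* features in which all its sites equal $0$. Call these sites *main*. Let $\omega^*$ give each repeated feature its old weight, and each guard feature the weight $L^2$.

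Next add *ballast* sites, which will let us prescribe the dispersions. Put $H=L^8$, and consider the list made of $H$ ones followed by $2^{-1},\dots,2^{-L^2}$. For each feature $l$ and each entry $\vartheta$ of the list, add a *switch*. It consists of an "on" pair of sites $\frac12\mathbf 1\pm\frac12\sqrt\vartheta\,e_l$ and an "off" pair of sites, both at $\frac12\mathbf 1$. Here $e_l$ is the $l$th unit vector.

The dataset has $Lu^2$ copies of each of these $\Theta(L^{10})$ sites. With probability $1-o(1)$, every site has a *core* of $u$ copies whose noise is as in Lemma V.2.

Set each switch on or off. Define a partition $\widetilde\Pi_t$ of the data as follows. The cores of the main sites are grouped according to $\Pi_t$. The cores of the chosen pairs form one ballast cluster. Every other point is a singleton. The number $k$ of clusters is deterministic. We call a quantity *negligible* if its size is at most $L^{O(1)}2^{-L^2}$.

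**Step 1.** *For every $t^*\in[0,uH/2]^p$, the switches can be set so that, for all $l$ and $t$ and up to a negligible error,*
$$D_l(\widetilde\Pi_t)=uD_l^\circ(\Pi_t)+t_l^*+K.\tag{7}$$
*Here $D_l^\circ=O(L)$ is the dispersion of the main sites, and $K=O(L^{15})$ is a deterministic number independent of $l$, $t$ and $t^*$.*

**Proof of Step 1.** Up to a negligible error, a union of cores has the same centroid as its sites. Its dispersion is $u$ times that of the sites, plus $\sigma^2(u-3)$ per core. The latter terms sum to $K$. A switch that is on adds $u\vartheta/2$ to its own feature. Finally, subset sums of the list approximate every number in $[0,H]$ within $2^{-L^2}$.

**Step 2.** *With probability $1-o(1)$, the following holds for all settings and all $t<T$. A step with weights proportional to $(1+O(1/L))\,\omega_l^*$ takes $\widetilde\Pi_t$ to $\widetilde\Pi_{t+1}$.*

**Proof of Step 2.** Consider sums over the $L$ copies of one feature, or over the guard features. By Bernstein's inequality, with probability $1-o(1)$,
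$$\sum\xi_{il}=o(L),\qquad\sum\xi_{il}^2=(1+o(1))L,\qquad\sum\xi_{il}\xi_{i'l}=o(L),$$
uniformly over all these groups and all $i\ne i'$.

Singleton points never move. In the guard features, the squared distance from a core point to a centroid is:

- $(\sigma^2+o(1))L$ for a cluster of its own kind, main or ballast;
- $(\sigma^2+\frac14+o(1))L$ for a cluster of the other kind;
- at least $(2\sigma^2-o(1))L$ for a singleton.

After weighting, these gaps have order $L^3$. The other features contribute only $O(L^2)$. So ballast core points stay where they are, and main core points choose among main clusters.

Now compare clusters $j,j'$ as in (6) for a core point of the site $y$. Replacing their centroids by the noiseless ones causes a negligible error. The guard features then cancel. The copies of feature $l$ contribute
$$L\,\omega_l^\circ\,(z_{jl}-z_{j'l})\,\big(2y_l-z_{jl}-z_{j'l}+o(1)\big)$$
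in favour of $j$. By (6), the total is at least $(c-o(1))L\sum_l\omega_l^\circ|z_{jl}-z_{j'l}|\ge2^{-O(L)}$. This exceeds the error.

**Step 3.** *Each of the four algorithms can be made to use such weights for $T$ steps.*

**Proof of Step 3.** For algorithm 1, use $\omega^*$ itself.

For algorithm 2, take $\gamma=uL^2$ and $t_l^*=\gamma\log(L^2/\omega_l^*)=O(uL^3)$. By (7), $e^{-D_l/\gamma}$ is proportional to $\omega_l^*e^{O(1/L)}$ at every $\widetilde\Pi_t$.

For algorithms 3 and 4, only the weights computed at $\widetilde\Pi_0$ matter.

In algorithm 3, the ballast is symmetric in the features, and there are only $O(L^{12})$ main points. So Bernstein's inequality gives $T_l=T_0+O(L^{12})$ for all $l$, with probability $1-o(1)$, for some deterministic $T_0\ge\sigma^2n$. Since $uH=L^{13}$, we may take
$$t_l^*=T_l-T_0+uH/4-uD_l^\circ(\Pi_0)-\omega_l^* .$$
Then $T_l-D_l=\Delta+\omega_l^*$ up to a negligible error, where $\Delta=T_0-uH/4-K>0$.

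Put $w^*=\omega^*/\|\omega^*\|_2$ and $s=\|w^*\|_1$. Every feasible weight vector $w$ satisfies
$$\langle w^*-w,\ \Delta\mathbf 1+\omega^*\rangle\ge\tfrac12\|\omega^*\|_2\,\|w-w^*\|_2^2 .$$
Hence the maximizer is at a negligible distance from $w^*$. This suffices, because $w_l^*\ge2^{-O(L)}$.

In algorithm 4, choose $\alpha,\lambda$ so that the threshold $n\alpha/\lambda_p$ equals $\bar t=K+uH/4$. By (1), $g(\bar t-x)$ is proportional to $x^{1/(\beta-1)}(1+O(1/\bar t))$ for $0<x\le2$. It therefore suffices to take
$$t_l^*=uH/4-uD_l^\circ(\Pi_0)-(\omega_l^*/L^2)^{\beta-1}.\qquad\blacksquare$$

**Remark 2.** Fixed weights amount to a change of units. Part 1 thus shows that the polynomial bound of [11] can fail if the features are rescaled after the perturbation, even when $\sigma=1$.

## VI. Conclusion and Future Works

Feature-weighted $k$-means algorithms with very similar update formulas can have very different smoothed complexities. A steep rule applied in every pass turns progress in any selected feature into progress in the objective. This gives a quasi-polynomial bound for $LW$-$k$-means, and polynomial bounds for its truncation and for $WK$-means. Entropy weights and long inner loops allow weights of very different sizes to persist, and the running time can then be exponential in a power of $n$.

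It remains open whether untruncated $LW$-$k$-means is polynomial for growing $k$. By Theorem IV.2, any counterexample must spend almost all its iterations with a feature extremely close to the selection threshold. Random initializations and cluster-specific weights also remain to be analysed.

## Appendix: Proofs of the Remaining Results

### A. Proof of Lemma IV.1

By the Gaussian tail bound and (G1), part (a) fails with probability at most $2N^{-3}\le1/(4N)$.

Assume (a), and put $\varrho=N^{-c_1}$ for a large absolute constant $c_1$. Suppose that the sum in (b) is at most $\varrho^2$. Let $F=\{l:|v_l|\ge\varrho\}$, $f=|F|\ge1$ and $u=|A|+|B|$. For given $u$ and $f$, there are $N^{O(u+f)}$ choices of $(A,B,F)$. Fix one.

Suppose $u\le4f$. For each $l\in F$ we have $|m_{Al}-m_{Bl}|\le\varrho$. These events are independent, and their joint probability is at most $N^{O(f)}\varrho^f$.

Suppose $u>4f$. Choose $t$ between $\max_B\langle v,x\rangle$ and $\min_A\langle v,x\rangle$. Since $\langle v,m_A-m_B\rangle\le\varrho^2$, all $u$ points satisfy $|\langle v,x\rangle-t|\le n\varrho^2$. Set the coordinates of $v$ outside $F$ to zero. Round the others, and $t$, to multiples of $\varrho$.

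This gives one of $N^{O(f)}\varrho^{-f-1}$ pairs $(\tilde v,\tilde t)$, with $\|\tilde v\|_\infty\ge1/2$. All $u$ points satisfy $|\langle\tilde v,x\rangle-\tilde t|\lesssim\varrho$. By (G1), the probability is at most $N^{O(u+f)}\varrho^{u-f-1}$.

In both cases the exponent of $\varrho$ is at least $(u+f)/5$. For large $c_1$, the sum over all choices is at most $1/(4N)$. $\blacksquare$

### B. Proof of Theorem IV.3

Fix a partition into fewer than $n$ clusters, a point $i$, and clusters $j\ne j'$. A tie means that $\sum_lg(D_l)Q_l=0$, where
$$Q_l=(z_{jl}-z_{j'l})(2x_{il}-z_{jl}-z_{j'l}).$$
Both $D_l$ and $Q_l$ are nonzero quadratic forms in the $l$th column of the data.

Fix $l$ and condition on the other columns. On almost every ray from the origin, $g(D_l)Q_l$ is a nonzero multiple of $D_l\,g(D_l)$. The function $tg(t)$ is analytic on the interval where $g>0$. It is not constant, since it tends to infinity as $t\to0$. So only countably many points of the ray give a tie with $g(D_l)>0$. Almost surely, then, no partition with a nonzero weight has a tie.

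At termination, each point is therefore strictly closest to its own centroid. Near the final $(\mathcal Z,\mathcal W)$, the function $\min_{\mathcal U}P$ equals $P(\mathcal U^*,\cdot,\cdot)$, where $\mathcal U^*$ is the final assignment. The cluster means and the weights (1) minimize the latter function. $\blacksquare$

### C. Proof of Lemma V.1

*A slow network.* We use spins with values $\pm1$, arranged in levels $1,\dots,L$. Level $r<L$ contains, in this order,
$$y_r,\ a_r^1,\ b_r^1,\ a_r^2,\ b_r^2,\ a_r^3,\ b_r^3,\ f_r .$$
Level $L$ contains only $y_L,f_L$. All spins are updated simultaneously by these rules.

- The spin $y_1$ is constant, and $y_{r+1}$ becomes $\operatorname{sign}(y_r-b_r^1+b_r^2)$.
- Each $a$ and each $f$ copies its predecessor in the list.
- The spin $b_r^j$ copies $a_r^j$ if $f_{r+1}=(-1)^{j+1}a_r^j$. Otherwise it keeps its value.

If $y_r$ and all later spins agree, they stay so until $y_r$ changes. Suppose instead that $y_r=s$, that all later spins equal $-s$, and that $y_r$ holds its value until $f_r$ flips. We claim that $f_r$ first flips after $R_r$ rounds, where $R_L=1$ and $R_r=3R_{r+1}+7$. We also claim that all spins after $y_r$ then equal $s$.

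This follows by downward induction on $r$. In one round, $a_r^1$ and $y_{r+1}$ become $s$. After $R_{r+1}$ more rounds $f_{r+1}=s$, and one round later $b_r^1=s$. The same sequence then occurs for $a_r^2,b_r^2$, with $y_{r+1}$ and $f_{r+1}$ changing to $-s$. It occurs once more for $a_r^3,b_r^3$, with both changing back to $s$. One final round flips $f_r$.

This description also shows that
$$b_r^j\ne a_r^j\ \Longrightarrow\ \text{the successor of }b_r^j\text{ equals }b_r^j,\ \text{ and }\ y_{r+1}=(-1)^jb_r^j.\tag{8}$$
Start with $y_1=1$ and all other spins equal to $-1$. The run lasts $T=R_1\ge3^{L-1}$ rounds.

*Symmetric couplings.* Number the spins in order, write $s_i$ for their values, and put $\pi_i=\eta^i$ for a small constant $\eta$. Define a symmetric matrix $Q$ by listing the nonzero couplings of each spin $i$ to earlier spins.

- An $a$ or an $f$ has coupling $2\pi_i$ to its predecessor. A $b$ has coupling $\pi_i$ to its predecessor.
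- The spin $y_{r+1}$ has couplings $2\pi_i,-2\pi_i,2\pi_i$ to $y_r,b_r^1,b_r^2$.
- The spin $f_{r+1}$ also has coupling $(-1)^{j+1}\pi_i/6$ to each $b_r^j$.

Put $Q_{ii}=\pi_i$, except that $Q_{ii}=\pi_i-Q_{i,i+1}-|Q_{i,y_{r+1}}|$ when $i=b_r^j$.

Later spins contribute $O(\eta\pi_i)$ to $(Qs)_i$. So for small $\eta$, the sign of $(Qs)_i$ is the value prescribed by the rules, and $|(Qs)_i|\ge\pi_i/4$. The only exception is $i=b_r^j$ when $b_r^j\ne a_r^j$. In that case (8) makes all terms cancel except $Q_{i,f_{r+1}}f_{r+1}$, whose sign is again the prescribed value.

Fix $\eta$, and put $W_r=\eta^{8r}$. Throughout the run, the update is $s\leftarrow\operatorname{sign}(Qs)$, and $|(Qs)_i|=\Omega(W_r)$ at level $r$.

*Spin coordinates.* Let $\Gamma_{ii'}=Q_{ii'}/2$ within a level, and $\Gamma_{ii'}=-Q_{ii'}$ between levels. We construct vectors $v_i$ with Gram matrix $\Gamma$.

For each coupled pair $i'<i$, use one new coordinate. In it, $v_i$ equals $\sqrt{\pi_i}/4$ and $v_{i'}$ equals $4\Gamma_{ii'}/\sqrt{\pi_i}$. Each spin has at most four earlier partners, so these coordinates contribute at most $(1/4+O(\eta))\pi_i$ to $\|v_i\|^2$. Since $\Gamma_{ii}=(1/2-O(\eta))\pi_i$, one private coordinate supplies the remainder, provided $\eta$ was chosen small enough.

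If $i$ is at level $r$, give the coordinates just created for it the weight $W_r$, and divide their entries by $\sqrt{W_r}$. All entries are now $O(1)$, and the weighted Gram matrix is $\Gamma$.

*Sites and clusters.* Add $L$ position coordinates, the $r$th with weight $M_1W_r$. Put $P_r=e_1+\dots+e_r$ and $P_0=0$. A spin $i$ at level $r$ has two sites, both at position $(P_{r-1}+P_r)/2$, with spin parts $\pm v_i$. In state $s$, cluster $r$ holds the site $s_iv_i$, and cluster $r-1$ holds the other.

Fill each cluster $r\in\{0,\dots,L\}$ up to exactly $M_0\ge32$ sites with identical *anchors*. These have spin part zero, and are placed so that the centroid has position $P_r$. They lie within $1/4$ of $P_r$ in each position coordinate. The constants $M_0$ and then $M_1$ will be taken large. The states of the run define $\Pi_0,\dots,\Pi_T$.

*Margins.* Let $V_r=\sum s_iv_i$, summed over level $r$, with $V_0=V_{L+1}=0$. The spin part of centroid $r$ is $(V_r-V_{r+1})/M_0$.

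Take $y,j,j'$ as in (6), and put $r=\min\{j,j'\}+1$. The spin coordinates contribute $O(W_r)$ to $\sum_l\omega_l^\circ|z_{jl}-z_{j'l}|$, and the position coordinates contribute $\Theta(M_1W_r)$. It therefore suffices to show that the left side of (6) is $\Omega(W_r)$.

Suppose that $y$ is a site $\pm v_i$ of level $r$ and $\{j,j'\}=\{r-1,r\}$. The position terms cancel. The advantage of cluster $r$ over cluster $r-1$ is
$$\pm\frac2{M_0}\langle v_i,\,2V_r-V_{r-1}-V_{r+1}\rangle_{\omega^\circ}+O\Big(\frac{W_r}{M_0^2}\Big)=\pm\frac2{M_0}(Qs)_i+O\Big(\frac{W_r}{M_0^2}\Big).$$
For large $M_0$, this has the required sign and size.

In every other case, no position coordinate favours $j'$. Moreover, coordinate $r$ or $r+1$ favours $j$ by at least $M_1W_{r+1}/2$. For large $M_1$, this dominates the $O(W_r)$ contribution of the spin coordinates.

Finally, a translation and constant rescalings put the sites in the unit cube and make all weights at most $1$. $\blacksquare$

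### D. Proof of Lemma V.2

It suffices to show that $u^2$ vectors succeed with probability $1-o(1)$, since we have $L$ independent attempts. Split the vectors into $u$ groups of size $u$. Let $Z$ count the successful selections of one vector from each group.

For $j\ge4$ standard normal variables, the sum and the centred sum of squares are independent, with laws $\mathcal N(0,j)$ and $\chi^2_{j-1}$. Hence the density of $(\sum\xi,\sum\xi^2)$ is largest at $(0,j-3)$. By Stirling's formula, its maximum is
$$\phi_j=\frac{1+O(1/j)}{\sqrt8\,\pi j}.$$
One selection thus succeeds with probability $P_1=(1+o(1))(4\tau^2\phi_u)^p=2^{-O(L^4)}$, and $\mathbb EZ=u^uP_1$.

Condition on the vectors of one successful selection. At most $2^uu^{u/2}=o(\mathbb EZ)$ selections agree with it in more than half the groups. A selection that agrees with it in $a\le u/2$ groups succeeds with conditional probability at most
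$$(4\tau^2\phi_{u-a})^p\le(1+o(1))\,P_1\,e^{2pa/u}.$$
For a uniformly random selection, $a$ is binomial with parameters $u$ and $1/u$. So $\mathbb Ee^{2pa/u}\le\exp(e^{2p/u}-1)=1+o(1)$.

It follows that $\mathbb EZ^2\le(1+o(1))(\mathbb EZ)^2$, and hence $\Pr(Z>0)=1-o(1)$. $\blacksquare$
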